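# Critical Canonicity: The Optimal Left-Hand-Side Criterion for Critical Pairs

Claude

*Autonomous unpublished manuscript*

> *Frustra fit per plura*
> *quod potest fieri per pauciora.*
>
> —William of Ockham
> (*Summa Logicae*)

**Abstract**

We determine exactly which critical pairs of a terminating, unconditional rewrite system may be skipped on the evidence of left-hand sides, when the decision has to survive the addition of rules and symbols. The answer, modulo any permutative theory, is a connectivity condition, and everything it permits can be justified by a proof ordering. For ordinary rewriting, a smallest set of pairs is computable in polynomial time. If right-hand sides may also be consulted, no algorithm finds a minimal set.

## 1 Introduction

We characterize the sets of critical pairs that suffice for confluence in three ways: (1) their joinability guarantees confluence, whatever the right-hand sides and whatever other rules are present, once the pairs of those other rules are joinable; (2) they connect certain finite graphs; (3) some proof ordering disposes of all remaining pairs at no cost.

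The question comes from [Dershowitz, 2003]. There a proof ordering determines a canonical presentation, the least set of formulæ supporting all normal-form proofs, as well as a set of *critical obligations* that a fair derivation must discharge. The paper closes by observing that these obligations accommodate critical pair criteria. It leaves open how few obligations will do, and whether a criterion could be correct without being explained by any proof ordering. Many criteria for term rewriting have been proved correct since the 1980s. To our knowledge, none has been proved best possible.

We answer both questions for criteria that inspect left-hand sides. Rules are unconditional, and terminate modulo a possibly empty set of permutative axioms.

- The three characterizations agree (Theorem 1). The main step is a construction: if one of the graphs is left disconnected, there is a finite terminating system, with additional symbols and rules, that passes all the retained tests and is not confluent.
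- Without axioms, the minimal sufficient sets are the bases of a graphic matroid, and one can be found in polynomial time (Theorem 2).
- With axioms, the least number of pairs depends on generating sets of symmetry groups (Theorem 3). Modulo associativity and commutativity, two pairs can do the work of factorially many.
- The restriction to left-hand sides matters. When right-hand sides are known too, minimal sufficient sets are not computable (Theorem 4).

For standard notions of rewriting, see [Terese, 2003].

## 2 Peaks

Let $F$ be a finite vocabulary and $B$ a set of *permutative* axioms: each function symbol and each variable occurs equally often on the two sides of an axiom. Associativity and commutativity are examples. So is a *permutation axiom* $h(\vec x)=h(\vec x\pi)$, where $\pi$ permutes the distinct variables $\vec x$. We identify terms that are equal modulo the axioms, so rewriting, termination and confluence always refer to equivalence classes.

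A term $u$ is a *part* of $t$ if $t=C[u\sigma]$ for some context $C$ and substitution $\sigma$. It is a *variant* of $t$ if the two differ by a renaming, and a *proper* part otherwise. Counting function symbols and distinct variables gives three facts:

- A term has finitely many parts, up to renaming.
- Terms that are parts of one another are variants.
- If $t=C[u\sigma]$ and $u$ is a variant of $t$, then $C$ is empty and $\sigma$ renames the variables of $u$.

In particular, we may argue by induction on proper parts.

Fix a list $L=(l_1,\dots,l_n)$ of non-variable terms over $F$, the left-hand sides. To speak of rewriting before the right-hand sides are known, take new free symbols $g_i$ and form the *generic system*

$$G \quad := \quad \{\, l_i\to g_i(\vec x_i) : 1\le i\le n \,\},$$

where $\vec x_i$ lists the variables of $l_i$.

**Definition 1 (Peak)** *A* vertex *of a term $t$, itself free of the $g_i$, is a term $a$ with $t\to_G a$. A* peak of $L$ *is a triple $(t;a,b)$, where the* ends *$a,b$ are an unordered pair of vertices of the* source *$t$. Its* instances *are the peaks $(C[t\sigma];C[a\sigma],C[b\sigma])$. An instance is* proper *if $t$ is a proper part of $C[t\sigma]$. A peak is* generically joinable *if its ends have a common $G$-reduct.*

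A *system over $L$* is a finite terminating rewrite system $R$ that has one rule $l_i\to r_i$ for each $i$, and possibly *further* rules. Its vocabulary may extend $F$, and its new symbols may be subject to permutation axioms.

Let $a^R$ be the result of replacing each $g_i(\vec x_i)$ in $a$ by $r_i$. The steps from $t$ by the first $n$ rules are exactly the steps $t\to a^R$, for vertices $a$ of $t$. We say that $R$ *joins* $(t;a,b)$ if $a^R$ and $b^R$ have a common $R$-reduct. Since $w\to_G w'$ implies $w^R\to_R^* w'^R$, every system over $L$ joins every generically joinable peak.

From here on, $T$ is a set of peaks of $L$ with sources over $F$. These are the ones that a criterion has chosen to test.

**Definition 2 (Sufficiency)** *The set $T$ is* sufficient *if a system over $L$ is confluent whenever it joins all members of $T$ and all peaks that use a further rule.*

Further rules appear in the definition because completion goes on adding rules after it has dismissed a pair.

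**Definition 3 (Peak Graph)** *The graph $\Gamma_T(t)$ has the vertices of $t$ as its nodes. It has a* free *edge between $a$ and $b$ if $(t;a,b)$ is generically joinable or is a proper instance of a peak. It also has an edge between them if $(t;a,b)$ is a variant of a member of $T$.*

The empty graph counts as connected.

As a running example, let $B=\emptyset$ and let $L$ consist of the one term $sssx$, for unary $s$. It overlaps itself in $s^4x$ and in $s^5x$. The first of these has two vertices and no free edge. The second has three vertices, and the middle one has a free edge to each of the others. So $\Gamma_\emptyset(s^5x)$ is connected, while $\Gamma_\emptyset(s^4x)$ is not.

Symbols foreign to $L$ never disconnect a graph. We state this in a slightly more general form, for later use.

**Lemma 1** *Let $h$ be a symbol that occurs in no axiom except its own permutation axioms, and in no $l_i$ below the root. Free edges connect all vertices of $t$ if $h$ occurs below the root of $t$, or if $h$ is the root of $t$ and of no $l_i$.*

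**Proof.** Suppose that $p$ is a proper subterm of $t$ with root $h$. Replace every subterm equal to $p$ by a new variable $z$. This operation respects the axioms, by the assumption on $h$. It yields a term $t_0$ with $t=t_0\{z\mapsto p\}$, and both $t_0$ and $p$ are proper parts of $t$.

Call a vertex of $t$ *inner* if its redex lies within a copy of $p$. An inner vertex rewrites generically to $t_0\{z\mapsto p'\}$, for some vertex $p'$ of $p$. Any other vertex is *outer*: since $h$ does not occur below the root of any $l_i$, it has the form $a_0\{z\mapsto p\}$, for a vertex $a_0$ of $t_0$.

Two outer vertices form a proper instance of a peak. An outer and an inner one have the common reduct $a_0\{z\mapsto p'\}$. For two inner vertices, belonging to $p'$ and $p''$, fix $C$ with $t=C[p]$. They are generically joinable with $C[p']$ and $C[p'']$, respectively, and the latter two form a proper instance of a peak.

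In the second case, every step takes place in an argument of the root. Two steps in different arguments are generically joinable, and two in the same argument form a proper instance of a peak. ∎

## 3 Sufficient Sets

Our proofs are *conversions*: finite sequences of terms in which consecutive terms are related by a recorded rewrite step, in one direction or the other. The subproofs of a conversion are its segments. A *valley* is a conversion without a peak.

A *proof ordering* is a well-founded partial ordering, comparing conversions with the same ends, that is monotonic: replacing a segment by a smaller conversion makes the whole conversion smaller. This is the monotonicity postulate of [Dershowitz, 2003].

Our main result is:

**Theorem 1** *For permutative axioms $B$ and left-hand sides $L$, the following are equivalent:*

*(a) $T$ is sufficient.*

*(b) $\Gamma_T(t)$ is connected for every term $t$ over $F$.*

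*(c) Every system over $L$ admits a proof ordering in which each peak exceeds every valley with the same ends, and each peak of $L$ that is not an instance of a member of $T$ exceeds some conversion.*

That (c) implies (a) is immediate. Under the hypotheses of Definition 2, every peak exceeds some conversion. By monotonicity, minimal conversions are then valleys.

The next lemma shows that (b) implies (c). Given a reduction ordering $>$ that contains the steps of $R$, say that a peak is *connected below* if its ends are linked by a conversion all of whose terms are smaller than its source. A joinable peak is connected below.

**Lemma 2** *Assume (b), and let $R$ be a system over $L$. There is a proof ordering in which:*

*(i) each peak exceeds every conversion that connects it below;*

*(ii) each peak of $L$ that is not an instance of a member of $T$ exceeds some conversion.*

*Hence $R$ is confluent if the members of $T$, and the peaks that use a further rule, are connected below.*

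**Proof.** Say that a peak of $L$ has *depth* $0$ if it is generically joinable or is an instance of a member of $T$. Say that $(t;a,b)$ has depth at most $k+1$ if there are vertices $a=a_0,\dots,a_m=b$ of $t$ such that each $(t;a_j,a_{j+1})$ has depth at most $k$. Taking instances does not increase depth.

Every peak of $L$ has finite depth, by induction on its source $t$. Indeed, $\Gamma_T(t)$ is connected, by (b) or, if $t$ contains a new symbol, by Lemma 1. Each of its edges either has depth $0$ or is an instance of a peak whose source is a proper part of $t$.

Allow two kinds of replacement within a conversion. A peak may be replaced by a conversion that connects it below. A peak of depth $k+1$ may be replaced by the zigzag

$$a_0^R\leftarrow t\to a_1^R\leftarrow t\to\cdots\leftarrow t\to a_m^R$$

of peaks of depth at most $k$.

Give each occurrence of a term $s$ in a conversion the cost $(s,k)$, where $k$ is the depth if that occurrence is the source of a peak of $L$, and $k=0$ otherwise. Compare costs lexicographically, and compare conversions by their multisets of costs. A replacement removes the cost $(t,k)$ of the source. Every cost that it introduces, including any new cost at the two ends, has either a term smaller than $t$, or the term $t$ with a smaller depth. So the transitive closure of replacement is well-founded. It is monotonic by construction.

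Property (i) is built in. A peak covered by (ii) is generically joinable or has positive depth, so it can be replaced. Under the final hypothesis, every peak can be replaced, and minimal conversions are valleys. ∎

This proof does not use finiteness of $L$ or $R$.

## 4 Necessary Sets

It remains to show that (a) implies (b). It is easy to choose right-hand sides that spoil one peak. The difficulty is to spoil it while every other peak stays joinable, including all those created by any rules that we add.

**Proposition 1** *Suppose that $\Gamma_T(t)$ is disconnected, for a term $t$ over $F$. There is a system $R$ over $L$ such that:*

1. *The left-hand side of each further rule contains a new symbol.*
2. *Every term that is not a variant of $t$ has a unique normal form.*
3. *Each reduct $a^R$, for a vertex $a$ of $t$, has a unique normal form. Two of these normal forms are equal iff the vertices lie in the same component of $\Gamma_T(t)$.*

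*If no $l_i$ is a part of another, $R$ can be taken inter-reduced. If $B$ is empty or consists of associativity axioms, no new axioms are needed.*

Such an $R$ joins $T$ and every peak that uses a further rule, but is not confluent. Thus Proposition 1 completes the proof of Theorem 1. The rest of this section proves it.

The idea is to let rules abbreviate terms. Each rule replaces a pattern by a symbol that remembers it, and abbreviations absorb their surroundings one symbol at a time. An abbreviation that grows into $t$ records the component from which it started. One that ceases to be a part of $t$ collapses to a constant $\bot$.

**Components of descendants.** Let $t'$ be a variant of $t$, and suppose $t'\to_G^+ w$. The vertices of $t'$ that rewrite generically to $w$ are pairwise generically joinable, so they all lie in one component of $\Gamma_T(t')$. Call this the *component of $w$*. It is unchanged by further generic steps.

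**Markers.** Let $u$ be a $G$-reducible part of $t$. If $u$ is proper, its only *block* is the set of all its vertices. If $u$ is a variant of $t$, its blocks are the components of $\Gamma_T(u)$.

Up to renaming, there are finitely many pairs $(u,K)$ with $K$ a block of $u$. Choose a representative of each, let $\vec x$ list its variables, and introduce a new *marker* symbol $m$ of that arity. Impose the axiom $m(\vec x)=m(\vec x\pi)$ for each permutation $\pi$ that fixes both $u$ and $K$. For a renaming $\rho$, write

$$[u\rho,K\rho] \quad := \quad m(\vec x\rho).$$

The axioms make this notation well defined, and distinct pairs denote distinct terms. If $B$ is empty or consists of associativity axioms, then equal terms list their variables in the same order, so only the identity fixes $u$.

A term is *marked* if it contains a marker or $\bot$. Its *expansion* $\mathrm{ex}(v)$ is obtained by replacing each $m(\vec x)$ by the corresponding $u$, leaving $\bot$ alone. Expansion respects the axioms and erases no variables. So if $v'$ is a part of $v$, then $\mathrm{ex}(v')$ is a part of $\mathrm{ex}(v)$.

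**Readings.** Let $v$ be a marked term whose expansion $t'$ is a variant of $t$. A *reading* of $v$ is obtained by replacing each occurrence of a marker, with pair $(u,K)$, either by $u$ or by a member of $K$, and substituting the arguments. A member of $K$ must be used at least once. Changing a choice from $u$ to a member of $K$ amounts to one or more generic steps, one for each copy of that occurrence. Hence every reading $w$ satisfies $t'\to_G^+w$.

**Lemma 3** *All readings of $v$ have the same component.*

**Proof.** First fix a syntactic representative of $v$. If one of its markers stands for a variant of $t$, then counting symbols and variables shows that $v=[t',K]$. Its readings are the members of $K$.

Otherwise all its markers stand for proper parts. Call a reading *simple* if it uses a member of a block at exactly one occurrence. Every reading is a generic reduct of a simple one, so it suffices to compare simple readings.

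Two simple readings at different occurrences have a common generic reduct, namely the reading that makes both choices. Two at the same occurrence have the forms $D[a\sigma,\dots,a\sigma]$ and $D[b\sigma,\dots,b\sigma]$, where $t'=D[u\sigma,\dots,u\sigma]$ and $a,b$ are vertices of $u$. Put $C=D[\Box,u\sigma,\dots,u\sigma]$. The two readings are generic reducts of the vertices $C[a\sigma]$ and $C[b\sigma]$. Because $u$ is a proper part, these vertices are equal or joined by a free edge.

Finally, representatives that differ by one use of an axiom share a reading. For an axiom of $B$, use one fixed member of the block of each marker symbol, at all its occurrences. For a permutation axiom, permute the choice at that occurrence, which keeps it in its block. ∎

We can now assign a *value* to each marked term:

$$N(v)\quad:=\quad\begin{cases}\bot&\text{if }\mathrm{ex}(v)\text{ is not a part of }t,\\ {[\mathrm{ex}(v),K]}&\text{otherwise.}\end{cases}$$

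Here $K$ is the only block if $\mathrm{ex}(v)$ is a proper part, and is the component of the readings of $v$ if $\mathrm{ex}(v)$ is a variant of $t$.

**Rules.** Call a marked term *elementary* if it is linear with exactly two occurrences of function symbols, or if it is a marker applied to variables of which exactly two coincide. The system $R$ has the rules

$$\begin{aligned}
l_i&\to[l_i,K_i] &&\text{if $l_i$ is a part of $t$, where $K_i$ is the block containing $g_i(\vec x_i)$},\\
l_i&\to\bot &&\text{if $l_i$ is not a part of $t$},\\
v&\to N(v)&&\text{for each elementary $v$, up to renaming}.
\end{aligned}$$

The rules in the last line are the further ones.

Give the symbols of $F$ weight 2, and give markers, $\bot$ and variables weight 1. The axioms preserve weight. Every rule lowers it, and no rule duplicates a variable. So $R$ terminates.

A marked term with no elementary part is either $\bot$ or a marker applied to distinct variables. Therefore:

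$$v\text{ is marked and irreducible}\quad\Rightarrow\quad N(v)=v. \tag{1}$$

**Lemma 4** *Let $v\to_R v'$. Then $v'$ is marked. If $v$ is marked, $N(v')=N(v)$. If $v$ is unmarked and the step comes from the vertex $a$, then $N(v')=\bot$ when $v$ is not a part of $t$, and otherwise $N(v')=[v,K]$, where $K$ is the block containing $a$.*

**Proof.** Write $v=C[l\sigma]$ and $v'=C[r\sigma]$, for a rule $l\to r$. Every right-hand side is marked, so $v'$ is.

If $r=\bot$, then $\mathrm{ex}(l)$ is not a part of $t$. Neither, then, is $\mathrm{ex}(v)$, and $N(v')=\bot$ as required.

Otherwise $r=[\mathrm{ex}(l),K']$ for some block $K'$, and $\mathrm{ex}(v')=\mathrm{ex}(v)$. The claim is clear unless this expansion is a variant of $t$, so assume that it is. Fix syntactic representatives, fix one member of the block of each marker symbol, and let $\eta$ replace every marker by that member. For each $b\in K'$, the term

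$$w_b \quad:=\quad \eta(C)[\,b\,\eta(\sigma)\,]$$

is a reading of $v'$. (The context $\eta(C)$ may have several holes.) There are three cases.

- The term $v$ is unmarked. Then $l=l_i$ for some $i$, and for $b=g_i(\vec x_i)$ the reading $w_b$ is the vertex $a$.
- The term $v$ is marked, and the rule is the one for $l_i$. For $b=g_i(\vec x_i)$, we have $\eta(v)\to_G^+w_b$.
- The rule is a further one. Then $\mathrm{ex}(l)\to_G b\to_G^*\eta(l)$ for some vertex $b$, and $b\in K'$ by the definition of $N(l)$. So $w_b\to_G^*\eta(v)$.

In the last two cases $\eta(v)$ is a reading of $v$, and it has the same component as $w_b$. Lemma 3 finishes the proof. ∎

By termination, (1) and Lemma 4, every marked term $v$ has the unique normal form $N(v)$. Lemma 4 then also gives the normal forms of unmarked terms, and claims 2 and 3 of Proposition 1 follow. Claim 1 holds by construction.

To obtain an inter-reduced system, omit each further rule whose left-hand side has some $l_i$ as a part. This does not change which terms are irreducible, so the argument stands. No elementary term is a proper part of another or a part of an $l_i$, and all right-hand sides are irreducible. This proves Proposition 1. ∎

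For the running example, take $T=\emptyset$ and $t=s^4x$. The rules are

$$sssx\to mx,\qquad msx\to m_1x,\qquad smx\to m_2x,$$

together with rules that send all other elementary terms to $\bot$. The term $s^4x$ has the two normal forms $m_1x$ and $m_2x$, whereas $s^5x$ has only $\bot$.

Proposition 1 applies to any correct criterion whose verdict on a peak depends only on the source and on the left-hand sides that are parts of that source. By claim 1, the further rules do not affect its verdicts on terms over $F$. So the set that it retains for $L$ must satisfy (b).

## 5 Variations

**Terms.** Let $B=\emptyset$. A *critical peak* is, as usual, one obtained from a most general unifier of $l_j$ with a non-variable subterm of $l_i$, excluding the overlap of a rule with itself at the root.

**Lemma 5** *For $B=\emptyset$, two distinct vertices of $t$ lack a free edge iff they form a variant of a critical peak.*

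**Proof.** By the Critical Pair Lemma [Huet, 1980] for $G$, each peak is generically joinable or is an instance of a critical peak. This gives one direction.

For the other, consider a critical peak with rule $i$ at the root and rule $j$ at position $p$ of $l_i$. All generic reducts of the first end have root $g_i$. In every generic reduct of the second end, some $g$-symbol stands at $p$ or above it. Rule $i$ therefore never applies at its root, and its root is never $g_i$. So the peak is not generically joinable.

If it is an instance of another peak, then the context is empty, and that peak uses the same rules at the same positions. Since the unifier was most general, the two sources are variants. ∎

Let $c(t)$ be the number of components of $\Gamma_\emptyset(t)$, and put

$$\nu(L)\quad:=\quad\sum_t\,\bigl(c(t)-1\bigr),$$

where $t$ ranges over the sources of critical peaks, up to renaming.

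**Theorem 2** *Let $B=\emptyset$. The inclusion-minimal sufficient sets of critical peaks are the bases of a graphic matroid, and all have $\nu(L)$ members. One of them can be computed in time polynomial in the size of $L$.*

**Proof.** A term without axioms has no symmetries, so each critical peak supplies one edge of one graph. Contract the free edges. By Theorem 1 and Lemma 5, a minimal sufficient set consists of a spanning tree for each contracted graph.

There are polynomially many critical peaks. Their sources may be exponentially large, so we keep them as directed acyclic graphs, on which unification, matching and the test for variants take polynomial time.

Given a source $t$, call a position *exposed* if it is a non-variable position of some $l_i$ that matches $t$ at the root. There are polynomially many exposed positions. By Lemma 5, both redexes of a missing free edge are at exposed positions.

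If $t$ has a redex anywhere else, its vertex is adjacent to all others, and $c(t)=1$. To detect this, try each $l_i$ at each node reachable from a position just below the exposed ones. Otherwise $t$ has polynomially many vertices, Lemma 5 decides which edges are free, and a spanning tree is found greedily. ∎

Any total ordering of the critical peaks thus selects a canonical set of obligations: keep a peak iff its ends are not already connected by free edges and earlier peaks. This is the counterpart, for peaks, of the description of a canonical presentation as the set of non-redundant theorems.

The primality criterion [Kapur *et al.*, 1988] discards a critical peak when a proper subterm of its inner redex is reducible. It can be far from optimal. Let $f$ have arity $n\ge2$, and let $l_i$ have a variable in argument $i$ and the constant $0$ in all others. Then all $\binom n2$ critical peaks are prime, but $\nu(L)=n-1$. On the other hand, if $l_i$ has $0$ in argument $i$ and distinct variables elsewhere, then $\nu(L)=\binom n2$, and nothing can be skipped.

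**Words.** Suppose that $B=\emptyset$, all symbols are unary, and no $l_i$ is a part of another. An overlap then has one redex as a prefix and one as a suffix, and only these two can lack a free edge. So there is exactly one minimal sufficient set: the overlaps that contain no third redex. For the single left-hand side $s^nx$, with $n\ge 2$, this keeps one of the $n-1$ critical peaks. All $n-1$ are prime.

**Fixed left-hand sides.** The lower bound also applies to criteria that see all left-hand sides at once and make no promise about later rules, in the following sense.

**Corollary 1** *Let $B=\emptyset$. Every $L$ extends to a finite list $L'$ with this property. If joinability of a set $T'$ of critical peaks implies confluence for all terminating systems whose left-hand sides are exactly $L'$, then $T'$ includes a sufficient set for $L$.*

**Proof.** For each reducible part $u$ of a source of a critical peak of $L$, up to renaming, supply as many markers of the appropriate arity as $u$ has vertices. Add $\bot$. Let $L'$ consist of $L$ and all elementary terms over this vocabulary.

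If the peaks of $L$ in $T'$ are insufficient, apply the construction of Section 4, drawing markers from the supply. Give the right-hand side $\bot$ to each elementary term that contains an unused marker. The same weights prove termination.

A step from a term containing $\bot$ or an unused marker leads to another such term. That term also contains the root of a right-hand side, so if it is irreducible, it is $\bot$. Hence these terms have unique normal forms, and all other terms behave as before. The system joins $T'$ and is not confluent. ∎

**Symmetry.** With axioms, one tested peak may contribute many edges. Let $\mathrm{Aut}(t)$ be the group of those permutations of the variables of $t$ that fix $t$. It acts on the components of $\Gamma_\emptyset(t)$.

**Theorem 3** *Let $t$ be reducible, and let this action have $r$ orbits. Let $d$ be the least number of permutations that generate $\mathrm{Aut}(t)$ together with the stabilizers of $K_1,\dots,K_r$, minimized over all choices of one component $K_i$ from each orbit. The least number of peaks with source $t$ that make $\Gamma_T(t)$ connected is $r-1+d$.*

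**Proof.** Contract the components. Each peak in $T$ contributes one orbit of edges.

Given the $K_i$ and $d$ permutations $\pi$, take peaks linking $K_1$ to each other $K_i$ and to each $K_1\pi$. The resulting component of $K_1$ contains all the $K_i$, and is invariant under their stabilizers and under each $\pi$. So it is everything.

Conversely, suppose the graph is connected. Lift a spanning tree of its quotient by $\mathrm{Aut}(t)$. This chooses representatives $K_i$ and uses $r-1$ peaks. Each remaining peak has a translate linking some $K_i$ to some $K_j\pi$. Let $H$ be generated by these $\pi$ and the stabilizers of the $K_i$.

Every edge has the form $\{K_i\alpha,K_j\pi\alpha\}$, with $\pi=1$ for the tree edges. If either end lies in $\{K_k\beta:1\le k\le r,\ \beta\in H\}$, then $\alpha\in H$, and the other end lies there too. By connectivity, this set contains all components. Since $H$ contains the stabilizer of $K_1$ and is transitive on its orbit, $H=\mathrm{Aut}(t)$. So at least $d$ peaks remain. ∎

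For an example, let $+$ be associative and commutative (AC), let $h$ and $k$ be free, and let $L$ consist of

$$l\quad=\quad h\bigl(k(x_1)+\cdots+k(x_n)\bigr),\qquad n\ge3.$$

By Lemma 1, only instances of $l$ can have disconnected graphs. Every peak at such an instance is an instance of a peak at $l$, so only $l$ itself matters. It has $n!$ vertices and no free edges, and hence at least $(n!-1)/2$ different peaks, all prime.

Here $\Gamma_T(l)$ is a Cayley graph of the symmetric group. Two peaks suffice, and one does not. The $n-1$ adjacent transpositions also give an inclusion-minimal sufficient set, so the matroid property fails.

**Associativity and commutativity.** Suppose that $B$ makes some symbols AC and leaves the others free. We use the critical pair lemma for this case [Peterson and Stickel, 1981]: each peak is joinable, or is an instance of one of finitely many computable critical peaks between the two rules or their extensions $l+z\to r+z$.

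Applied to $G$, it shows that only finitely many graphs, up to renaming, can be disconnected. Each is finite and computable, so a smallest sufficient set is computable. Moreover, the lower bound does not depend on permutation axioms.

**Proposition 2** *In this setting, if (b) fails, there is a finite terminating non-confluent system that has rules for $L$, joins $T$ and all peaks using a further rule, and has no new axioms except AC for one new symbol.*

**Proof.** Take $R$ from Proposition 1, and let $H_m$ be the permutation group of marker $m$. With a new AC symbol $\oplus$ and new free symbols $b_m,k_m$, let $\varphi$ be the homomorphism

$$m(\vec x)\quad\mapsto\quad b_m\Bigl(\bigoplus_{\pi\in H_m}k_m(\vec x\pi)\Bigr).$$

We show that $\varphi(R)$ is as required.

For termination, let $M\ge2$ be a common multiple of the orders $|H_m|$. Over the integers at least 2, interpret a symbol of $F$ as $M^4$ times the product of its arguments, and $k_m$ as $M$ times that product. Interpret $\oplus$ as addition, $b_m(y)$ as $My/|H_m|$, and $\bot$ as $M^2$. An encoded marker then denotes $M^2$ times the product of its arguments. This interpretation is strictly monotonic, respects the axioms, and decreases under every rule.

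Define a decoding $\psi$. It fixes variables, commutes with $\bot$ and the symbols of $F$, and turns each instance of an encoded marker back into that marker, decoding its arguments. It replaces any other term with root $b_m$, $k_m$ or $\oplus$ by a new variable that depends only on the class of that term. Then $\psi\varphi(v)=v$, and every term $w$ is an instance of $\varphi\psi(w)$ under the substitution that restores the replaced terms.

A step $v\to_Rv'$ gives $\varphi(v)\to^+\varphi(v')$. Conversely,

$$\varphi(v)\to w\quad\Rightarrow\quad w\to^*\varphi(v')\ \text{ for some } v\to_R v'. \tag{2}$$

To see (2), use induction on $v$. If the step is strictly below some $b_m$, it lies within one copy of an argument of that marker, since no left-hand side has root $\oplus$ or $k_m$. Apply the induction hypothesis to that argument, and rewrite its other copies likewise. Otherwise the step decodes to a step from $v$.

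It follows that $\varphi(R)$ joins $T$ and that $t$ still has distinct normal forms.

Now consider a critical peak that uses a further rule. Its unifier $\sigma$ unifies $\varphi(l')$ with $\varphi(l'')$, where $l'$ is a subterm of one left-hand side of $R$ and $l''$ is another left-hand side, either possibly extended. Then $\psi\sigma$ unifies $l'$ with $l''$. So $\varphi\psi\sigma$ is also a unifier, and $\sigma$ is an instance of it. The peak is therefore an instance of a peak with source $\varphi(v)$, for a marked term $v$. That peak is joinable, by (2) and uniqueness of the normal form of $v$. ∎

**Right-hand sides.** Could a criterion do better by inspecting whole rules? Sometimes it could, but there is no computable best one.

Let $B=\emptyset$, and let $R$ be finite and terminating. Call a set of its critical peaks *sufficient for $R$* if every finite terminating $R'\supseteq R$ is confluent whenever it joins these peaks and all peaks that use a rule outside $R$.

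**Theorem 4** *No algorithm, given a finite terminating $R$, computes an inclusion-minimal set of critical peaks that is sufficient for $R$.*

**Proof.** The standard encoding of a Turing machine is a finite, linear, orthogonal system $S_0$. Its rules have the form $q(s_1,s_2)\to q'(s_1',s_2')$, where $q,q'$ are states and the arguments contain no states. Termination of such systems is undecidable [Huet and Lankford, 1978; Terese, 2003, Chapter 5].

Using a new unary symbol $d$, form $S$ by replacing each rule with the two rules

$$\begin{aligned}
q^0(s_1,s_2,dz,dz')&\to q'^1(s_1',s_2',z,dddz'),\\
q^1(s_1,s_2,dz,dz')&\to q'^0(s_1',s_2',dddz,z').
\end{aligned}$$

The system $S$ is linear and orthogonal. Its right-hand sides are irreducible, because each has a variable where every left-hand side needs $d$.

Also, $S$ terminates iff $S_0$ does. A reduction in $S_0$ lifts to $S$ if each state starts with superscript $0$ and two $d$'s in each extra argument. In the other direction, a minimal non-terminating term of $S$ has a reduction with infinitely many root steps. Erasing the superscripts and extra arguments gives an infinite reduction in $S_0$.

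Write $S=\{l_j\to r_j:1\le j\le m\}$, and let $\vec x_j$ list the variables of $l_j$. Take new symbols $c_j,f,o,0,1$. Let $t=f(r_1\theta,\dots,r_m\theta)$, where $\theta$ maps all variables to the constant $o$. Define

$$R\quad:=\quad\{c_j(\vec x_j)\to l_j,\ \ c_j(\vec x_j)\to r_j:1\le j\le m\}\ \cup\ \{t\to0,\ t\to1\}.$$

Each step removes a $c_j$ or an $f$, so $R$ terminates. It has $m+1$ critical peaks, one at each $c_j$ and one at $t$. The set of all of them is sufficient. We show that it is minimal iff $S$ terminates, which proves the theorem.

Suppose $S$ terminates. Then so does $R\cup S\cup\{0\to1\}$: no step increases the number of $c_j$'s and $f$'s, or creates a $0$ without lowering that number. The added rules create no critical peaks, as $t$ is ground and irreducible by them. Omitting $0\to1$ leaves only the peak at $t$ unjoined. Omitting $l_j\to r_j$ leaves only the peak at $c_j$ unjoined. So none can be skipped.

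Suppose $S$ does not terminate. Let $R'\supseteq R$ be terminating, and suppose it joins the peaks at the $c_j$ and all peaks using a rule outside $R$. If all $r_j$ were $R'$-irreducible, then $l_j\to_{R'}^+r_j$ for all $j$, contradicting termination of $R'$. So some $r_j$ is reducible, necessarily by a rule outside $R$. Hence $t\to w$ by that rule, for some $w$. By hypothesis, $w$ is joinable with both $0$ and $1$. The peak at $t$ is thus connected below, and $R'$ is confluent by Lemma 2. So that peak can be skipped. ∎

## 6 Derivations

The connectivity condition also governs completion, where pairs are recorded as equations and rules may be simplified away. Let $B=\emptyset$, and consider a derivation of standard completion from $E_0$, under a reduction ordering $>$, in which no equation persists.

We use the following property of such derivations [Bachmair and Dershowitz, 1994; see also Hirokawa *et al.*, 2019a, Section 6]. The system $R_\infty$ of persisting rules is equivalent to $E_0$. Moreover, every equation $u=v$ that appears at some stage has an $R_\infty$-conversion in which each term is at most $u$ or at most $v$.

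**Corollary 2** *In such a derivation, let $T$ be the set of peaks of $R_\infty$ whose ends appear as an equation at some stage. If every $\Gamma_T(t)$, formed from the persisting left-hand sides, is connected, then $R_\infty$ is convergent.*

**Proof.** Both ends of a peak are smaller than its source, so the members of $T$ are connected below in $R_\infty$. Apply Lemma 2. ∎

No weaker demand based on left-hand sides will do. This remains so if the aim is only to refute, and a standard term ordering is used.

**Corollary 3** *Let $B=\emptyset$, and let $T$ be insufficient. There is an unsatisfiable set of unit clauses, consisting of equations with left-hand sides $L$, further equations, and one ground disequation, with the following properties. A Knuth–Bendix ordering orients all the equations. No superposition or equality resolution applies to the disequation. The critical pairs in $T$, and all those involving a further equation, rewrite to trivial equations.*

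**Proof.** Take the rules of Proposition 1. The weights used there define a Knuth–Bendix ordering that orients them. Add the disequation between two different normal forms of $t$, with their variables replaced by distinct new constants. Both sides equal the same instance of $t$, so the set is unsatisfiable. They are distinct, ground and irreducible, so no inference applies to the disequation. ∎

A superposition prover that considers only the pairs in $T$ among the rules for $L$ can therefore finish on this input without finding a refutation.

## 7 Discussion

Theorem 1 shows that proof orderings lose nothing as a method for justifying left-hand-side criteria: every sufficient set has such a justification. The least number of obligations is determined by how the left-hand sides overlap.

The sufficiency half of the theorem is a systematic use of known ideas. Skipping a pair because of a third redex goes back to the chain criterion of Buchberger [1979]. It was carried over to terms, along with connectedness below a peak, by Winkler and Buchberger [1986] and by Küchlin [1985]. Kapur, Musser and Narendran [1988] introduced primality, and Bachmair and Dershowitz [1988] treated criteria by proof orderings, as Lemma 2 does. Zhang and Kapur [1990] use symmetries to discard associative-commutative inferences. More recently, primality has been formally verified [Hirokawa *et al.*, 2019a], and the decomposition of peaks has been studied through a lattice of overlap patterns [Hirokawa *et al.*, 2019b]. These works establish that certain pairs may be omitted. Our contribution is the converse, with the exact counts of Theorems 2 and 3 and the limit set by Theorem 4.

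The closest precedents for minimality are algebraic. For Gröbner bases, Gebauer and Möller [1988] select critical pairs by generating the syzygies of the leading monomials, and Caboara, Kreuzer and Robbiano [2004] compute a minimal such selection for homogeneous input. For words, the overlaps without a third redex are among the chains of Anick [1986]. Our graphs are modelled on those constructions. There, minimality is a statement about a module of syzygies. For terms, with their repeated variables and symmetries, we have shown necessity directly, by building a system on which any insufficient selection fails.

Two questions remain open. First, our counterexamples add rules and symbols. Corollary 1 covers criteria that know the complete list of left-hand sides only for the enlarged lists $L'$, and we do not know whether the optimum for an arbitrary closed list is computable. Second, we have not determined the exact condition for conditional rules or unorientable equations, where a matching left-hand side need not yield a step. The lower bound of Corollary 3 applies to calculi that allow these, but they may need additional pairs.
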